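# THE EXACT ORDER OF EULER APPROXIMATIONS FOR NONCONVEX LIPSCHITZIAN PARABOLIC INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of Euler's scheme for evolution inclusions $\dot x+Ax\in F(x,t)$ whose velocity sets are uniformly bounded and Lipschitzian in $x$, but need not be convex or compact. Errors are measured at the final time and in the mean square over the mesh. Let $-A$ generate a contraction semigroup $S$ on a separable Hilbert space, let $h=1/N$, and let $\kappa_N$ be the first $k$, capped at $N$, for which the $(k+1)$st singular value of $S(kh)$ is at most $1/2$. We prove that the worst-case distance between the Euler trajectories of $F$ and those of its convexification is of exact order $h\sqrt{\kappa_N}$. If $A$ comes from a sectorial form and $F$ is also Lipschitzian in $t$, the same quantity is the exact worst-case order of the distance between discrete and continuous-time solutions. For Dirichlet heat inclusions on bounded open subsets of $\mathbb R^d$, the exact worst-case order is $(d+4)/(2d+4)$ in $L^2$, and $1-d/((d+2)\min\{p,2\})$ in $L^p$ for $1\le p<\infty$. For Lipschitzian Bolza problems with sectorial $A$, we obtain endpoint perturbations that can be prescribed in advance and, for a free endpoint, the sharp rate of value convergence. The main tool is a vector balancing theorem for arbitrary Hilbert space contractions.

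**Keywords:** evolution inclusions, discrete approximations, order of convergence, relaxation, vector balancing, singular values, Bolza problem.

**Mathematics Subject Classifications (2020):** 34G25, 49M25, 49J45, 65M15, 11K38.

## 1 Introduction

This paper concerns time discretization of nonconvex differential inclusions in infinite dimensions. A continuous-time system can switch between velocities arbitrarily fast, so it behaves almost like its convexification. A difference scheme uses only one velocity per step. We ask how much accuracy this restriction costs.

Mordukhovich [14] proved that every solution of a compact-valued Lipschitzian inclusion in a Banach space is a strong limit of Euler polygons. Under geometric assumptions on the space, he also related the convergence of discrete optimal values to relaxation stability. His error estimate depends on the regularity of the individual velocity, and his endpoint perturbations are extracted from a minimizing sequence, so neither is known in advance. Partial differential equations, which motivate the infinite-dimensional setting, require in addition an unbounded operator. Qualitative results for that case are given in [15].

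In $\mathbb R^n$, Dontchev and Farkhi [5] obtained the order $h$ for convex velocity sets. For nonconvex sets, Grammel [7] obtained the order $\sqrt h$, and Sandberg [20, 21] gave first-order estimates whose constants grow with $n$; see also Veliov [22]. In a Hilbert space, independent random choice of velocities, as in Maurey's lemma [19], leads to $\sqrt h$. For evolution equations, the rounding estimates of [8, 13] treat finitely many modes, with constants depending on their number. We know of no earlier result that determines the order for parabolic inclusions with general nonconvex velocity sets.

We show that the order is governed by one integer attached to the semigroup. Roughly speaking, $\kappa_N$ is the largest $k$ such that $k$ independent directions survive for $k$ time steps. Put $\rho_N:=h\sqrt{\kappa_N}$. For bounded mappings $F$ that are Lipschitzian in $x$, with errors measured at the endpoint and in the mean square, we prove the following.

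**(a)** For every contraction semigroup on a separable Hilbert space, the worst-case distance between the Euler trajectories of $F$ and of its convexification is of exact order $\rho_N$. This is $o(\sqrt h)$ if and only if the semigroup is compact, and $O(h)$ if and only if the space is finite-dimensional (Section 4).

**(b)** If $A$ comes from a sectorial form and $F$ is also Lipschitzian in $t$, the worst-case distance between Euler trajectories and true solutions is of exact order $\rho_N$. The lower bound holds for constant finite velocity sets (Section 5).

**(c)** For heat inclusions in $L^p$, $1\le p<\infty$, with $F$ as in (b), the exact worst-case order is $1-d/((d+2)\min\{p,2\})$. For $p\ge2$ this equals $5/6$, $3/4$, and $7/10$ in dimensions $d=1,2,3$. In $L^1$ it equals $2/(d+2)$, although without diffusion the worst-case error in $L^1$ does not even tend to zero (Section 6).

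**(d)** In the setting of (b), endpoint perturbations equal to a fixed multiple of $\rho_N$ suffice for Bolza problems with Lipschitzian costs. For compact semigroups this gives the value convergence criterion of [14] with prescribed perturbations and without compact velocity sets (Section 7).

In the maximum norm over the mesh, our upper bounds in (a) and (b) have the additional term $h\sqrt{\log N}$. This term is of lower order when the eigenvalues grow polynomially, but we do not decide whether it can always be removed. For hyperbolic equations we determine only the distance in (a), not the full discretization error.

The exponent for the heat equation has a simple explanation. The first $k$ modes of the Laplacian survive for a time of order $k^{-2/d}$, while using each of them once takes the time $kh$. These times agree when $k\approx h^{-d/(d+2)}$. Each of the $k$ modes then carries an error of order $h$, and the total is $h\sqrt k$. The main work is to prove that no velocity set can do worse.

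For this we need a vector balancing theorem. When the semigroup is the identity on $\mathbb R^n$, the relevant question is the signed series problem. It was studied by Bárány and Grinberg [3], Banaszczyk [2], and Kulkarni, Reis, and Rothvoss [10], and the optimal bound $O(\sqrt n)$ for all partial sums is the subject of the recent preprint [16]. We borrow the Gaussian-preserving walks of Liu, Sah, and Sawhney [11], the coupling of three such walks from Aden-Ali [1], and the classical halving argument [12]. The versions needed here are proved in full. The new point is that the Gaussian covariance moves with the dynamics, and that its trace is controlled by $\kappa_N$ regardless of the dimension.

Throughout, $\mathbb B$ is the closed unit ball, $\operatorname{clco}$ is the closed convex hull, and $\operatorname{haus}$ is the Hausdorff distance. In a Hilbert space, $a\otimes a$ is the operator $u\mapsto\langle u,a\rangle a$, and $\preceq$ is the usual order of self-adjoint operators.

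## 2 Evolution Inclusions and Their Discrete Approximations

Let $X\ne\{0\}$ be a real separable Banach space, and let $-A$ generate a strongly continuous semigroup $S(t)$ of contractions on $X$. Given $F\colon X\times[0,1]\rightrightarrows X$ with nonempty closed values, consider

$$\dot x(t)+Ax(t)\in F(x(t),t),\qquad t\in[0,1],\qquad x(0)=x_0. \tag{2.1}$$

**Definition 2.1 (solutions and relaxed solutions).** The *arc with forcing* $f\in L^1([0,1];X)$ is

$$x(t)=S(t)x_0+\int_0^tS(t-s)f(s)\,ds .$$

It is a *solution* of (2.1) if $f(t)\in F(x(t),t)$ a.e., and a *relaxed solution* if $f(t)\in\operatorname{clco}F(x(t),t)$ a.e.

Put $h:=1/N$ and $t_j:=jh$. An *Euler trajectory* of $F$ starts at $x_0$ and satisfies

$$x_{j+1}\in S(h)x_j+hF(x_j,t_j),\qquad j=0,\dots,N-1. \tag{2.2}$$

For $A=0$ this is the scheme of [14]. We use two hypotheses, both of which pass to $\operatorname{clco}F$ with the same constants.

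**(H1)** $F(x,t)\subset m\mathbb B$ and $\operatorname{haus}(F(x,t),F(y,t))\le\ell\|x-y\|$ for all $x,y,t$.

**(H2)** $\operatorname{haus}(F(x,t),F(x,s))\le\ell|t-s|$ for all $x,t,s$.

**Proposition 2.2 (Filippov estimates and relaxation).** *Assume* (H1), *and let $\varepsilon>0$.*

**(i)** *Let $y_0=x_0$ and $y_{j+1}=S(h)y_j+hg_j$, and put $\gamma_j:=\operatorname{dist}(g_j;F(y_j,t_j))$. Then some Euler trajectory satisfies $\max_j\|x_j-y_j\|\le e^\ell\big(h\sum_j\gamma_j+\varepsilon\big)$.*

**(ii)** *Assume also* (H2). *If $y$ is the arc with forcing $g$, then some solution of* (2.1) *satisfies*
$$\max_t\|x(t)-y(t)\|\le e^\ell\Big(\int_0^1\operatorname{dist}(g(t);F(y(t),t))\,dt+\varepsilon\Big).$$
*Moreover, every relaxed solution is a uniform limit of solutions.*

**Proof.** Part (ii) consists of the Filippov and relaxation theorems of Frankowska [6]. For (i), choose the velocities $v_j\in F(x_j,t_j)$ successively so that $\|v_j-g_j\|\le\gamma_j+\ell\|x_j-y_j\|+\varepsilon$. Then
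$$\|x_{j+1}-y_{j+1}\|\le(1+\ell h)\|x_j-y_j\|+h(\gamma_j+\varepsilon),$$
and iteration gives the estimate. △

For grid functions $y=(y_1,\dots,y_N)$, define

$$|y|_B:=\|y_N\|+\Big(h\sum_{j=1}^N\|y_j\|^2\Big)^{1/2},\qquad |y|_\infty:=\max_j\|y_j\| .$$

The first norm has an endpoint term and an integral term, as a Bolza functional does. Both norms dominate $h\sum_j\|y_j\|$, and $|y|_B\le2|y|_\infty$.

Let $\mathcal E_N(F)$ be the set of Euler trajectories, and let $\mathcal S_N(F)$ be the set of restrictions of solutions to the mesh. With Hausdorff distances taken in the norm $|\cdot|_B$, put

$$\operatorname{gap}_N(F):=\operatorname{haus}\big(\mathcal E_N(F),\mathcal E_N(\operatorname{clco}F)\big),\qquad \operatorname{err}_N(F):=\operatorname{haus}\big(\mathcal E_N(F),\mathcal S_N(F)\big).$$

These quantities dominate the distances between the corresponding reachable sets at time $1$. We write $\operatorname{gap}^\infty_N$ and $\operatorname{err}_N^\infty$ when $|\cdot|_\infty$ is used instead.

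Now let $X$ be a Hilbert space. The singular values of a bounded operator $U$ are
$$s_{k+1}(U):=\inf\{\|U-R\|:\operatorname{rank}R\le k\},\qquad k\ge0 .$$
We need the following standard facts; see [18].

- One has $s_k(U^*)=s_k(U)$, $s_k(UU^*)=s_k(U)^2$, and $s_{i+j+1}(UV)\le s_{i+1}(U)s_{j+1}(V)$.
- The norm of $U$ on a closed subspace of codimension at most $k$ is at least $s_{k+1}(U)$.
- If $s_k(U)>c>0$, then $\|Uu\|\ge c\|u\|$ on some $k$-dimensional subspace.

**Definition 2.3 (index of the semigroup).** Put $\sigma_j:=s_{j+1}(S(jh))$ for $j\ge0$, and

$$\kappa_N:=\min\big(\{k\ge1:\sigma_k\le\tfrac12\}\cup\{N\}\big),\qquad \rho_N:=h\sqrt{\kappa_N}.$$

We have $\sigma_0=1$, $\sigma_1\le1$, and $\sigma_{i+j}\le\sigma_i\sigma_j$. Hence $\sigma_j$ is nonincreasing, and $\sigma_{i\kappa_N}\le2^{-i}$ if $\kappa_N<N$. It follows that

$$\sigma_j>\tfrac12\quad\text{for }j<\kappa_N,\qquad\qquad \sum_{j<N}\sigma_j^2\le\tfrac43\kappa_N . \tag{2.3}$$

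If $A$ is self-adjoint with compact resolvent and eigenvalues $0\le\lambda_1\le\lambda_2\le\cdots$, then $\sigma_k=e^{-kh\lambda_{k+1}}$. In this case $\kappa_N$ is the first $k$ with $k\lambda_{k+1}\ge N\log2$, capped at $N$.

## 3 Balancing Vectors under a Contraction

For $u=(u_0,\dots,u_{N-1})\in X^N$, put

$$(Wu)_n:=\sum_{j<n}S(h)^{n-1-j}u_j,\qquad n=0,\dots,N .$$

Replacing velocities $w_j$ by $v_j$ in the scheme changes the states by $hW(v-w)$. Our aim is to make this change small when $w_j$ lies in the convex hull of a set from which $v_j$ must be chosen. We begin with two-point sets.

**Lemma 3.1 (coupling of three steps).** *Let $p_i,q_i\in[0,\frac13]$ satisfy $p_i+q_i\ge\frac13$ for $i=1,2,3$. Then there are random variables $\xi^i\in\{-1,0,1\}$ such that*
$$\mathbb P(\xi^i=1)=p_i,\qquad \mathbb P(\xi^i=-1)=q_i,\qquad \xi^1+\xi^2+\xi^3\in\{-1,1\}.$$
*Their joint law can be chosen as a Borel function of the data.*

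**Proof.** Put $r_i:=p_i+q_i\in[\frac13,\frac23]$ and $\tau:=(r_1+r_2+r_3-1)/2$. Then $0\le\tau\le r_i$ for each $i$, so the intervals
$$I_i:=\big[\tau-\min\{\tau,q_i\},\ \min\{\tau,p_i\}\big]$$
are nonempty. Since $\sum p_i\ge\sum r_i-1=2\tau$, we have $\sum\min\{\tau,p_i\}\ge\tau$. The same holds with $q_i$ in place of $p_i$. Hence there are $c_i\in I_i$ with $\tau\le\sum c_i\le2\tau$.

The polytope $\{c\in[0,1]^3:1\le\sum c_i\le2\}$ is the convex hull of the six nonconstant vectors of $\{0,1\}^3$. We can therefore distribute the mass $\tau$ over the six nonconstant triples in $\{-1,1\}^3$ so that those with $\xi^i=1$ receive the mass $c_i$.

To the triple whose only nonzero entry is $\xi^i=1$, assign the mass $p_i-c_i$. To the triple whose only nonzero entry is $\xi^i=-1$, assign $q_i-\tau+c_i$. These masses are nonnegative, the marginals are correct, and the total mass is $\tau+\sum(r_i-\tau)=1$. The lexicographically first admissible law depends on the data in a Borel way. △

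**Lemma 3.2 (signs with Gaussian control).** *Let $H$ be a separable Hilbert space. Suppose that bounded operators $T_j$, vectors $a_j$, and nonnegative trace-class operators $Q_0,\dots,Q_n$ satisfy*

$$T_jQ_{j-1}T_j^*\preceq Q_j,\qquad a_j\otimes a_j\preceq Q_j,\qquad j=1,\dots,n. \tag{3.1}$$

*Then there are random signs $\varepsilon_j$ such that each term of the sequence*
$$e_0=0,\qquad e_j=T_je_{j-1}+\varepsilon_ja_j$$
*is a sum $G_j^1+G_j^2+G_j^3$ of three random vectors, each with the Gaussian law $\mathcal N(0,Q_j)$.*

**Proof.** If $U,V$ are independent with law $\mathcal N(0,Q)$, then the vectors $\cos(2\pi i/3)U+\sin(2\pi i/3)V$, $i=1,2,3$, have this law and sum to zero. Call them a *null triple* with covariance $Q$. Let $(G_0^i)$ be a null triple with covariance $Q_0$.

At step $j$, take a null triple $(Z^i)$ with covariance $Q_j-T_jQ_{j-1}T_j^*$, independent of the past, and put $Y^i:=T_jG^i_{j-1}+Z^i$. Each $Y^i$ has the law $\gamma:=\mathcal N(0,Q_j)$, and $\sum_iY^i=T_je_{j-1}$.

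By (3.1), the vector $a:=a_j$ has Cameron–Martin norm $\theta\le1$ for $\gamma$. The Cameron–Martin formula [4] shows that the measures $\gamma(\cdot\pm a)$ have densities $r_\pm$ with respect to $\gamma$, and that $r_+r_-=e^{-\theta^2}$ a.e. Put
$$p_\pm:=\tfrac13\min\{1,r_\pm\}.$$
Then $p_++p_-\ge\frac13$ a.e. Indeed, this is clear if one of $r_\pm$ is at least $1$, and otherwise it follows from $r_++r_-\ge2e^{-1/2}>1$.

Consider the Metropolis step that moves $y$ to $y\pm a$ with probability $p_\pm(y)$ and otherwise leaves it fixed. The measure $p_+\gamma$ is one third of the minimum of $\gamma$ and $\gamma(\cdot+a)$. Its image under translation by $a$ is therefore $p_-\gamma$. Likewise, translation by $-a$ takes $p_-\gamma$ to $p_+\gamma$. Thus the step preserves $\gamma$.

Conditionally on everything constructed so far, draw $(\xi^i)$ by Lemma 3.1 with $p_i=p_+(Y^i)$ and $q_i=p_-(Y^i)$. Put
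$$G_j^i:=Y^i+\xi^ia,\qquad \varepsilon_j:=\xi^1+\xi^2+\xi^3 .$$
Each $G_j^i$ has the law $\gamma$, and their sum is $e_j$. △

To pass to general sets, we allow several signs per step. Given a continuous seminorm $|\cdot|$ on grid functions, put

$$\beta(M):=\sup_{a_{ji}\in\mathbb B}\ \min_{\varepsilon_{ji}=\pm1}\ \Big|W\Big(\sum_{i=1}^M\varepsilon_{ji}a_{ji}\Big)_{0\le j<N}\Big| .$$

**Lemma 3.3 (from signs to arbitrary sets).** *Let $X$ be a Banach space, $K_j\subset\mathbb B$, and $w_j\in\operatorname{clco}K_j$ for $0\le j<N$. Then*
$$\inf_{v_j\in K_j}|W(v-w)|\le\sum_{r\ge0}2^{-r}\beta(2^r).$$

**Proof.** By density, we may assume that each $w_j$ is the average of a list of $2^R$ points of $K_j$, with repetitions allowed.

Suppose that the current lists have length $2M$. Split the $j$th list into pairs $b_{ji},b'_{ji}$, and put $a_{ji}:=(b_{ji}-b'_{ji})/2\in\mathbb B$. Keep $b_{ji}$ if $\varepsilon_{ji}=1$, and keep $b'_{ji}$ otherwise. The $j$th average changes by $M^{-1}\sum_i\varepsilon_{ji}a_{ji}$. For suitable signs, the image of this change under $W$ has seminorm at most $\beta(M)/M$.

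Doing this for $M=2^{R-1},\dots,2,1$ leaves one point $v_j$ in each list. The triangle inequality gives the estimate. △

**Theorem 3.4 (vector balancing under a contraction).** *Let $X$ be a Hilbert space, $K_j\subset\mathbb B$, and $w_j\in\operatorname{clco}K_j$ for $0\le j<N$. Then there are $v_j,v_j'\in K_j$ such that*

$$|W(v-w)|_B\le35\sqrt{\kappa_N},\qquad |W(v'-w)|_\infty\le18\big(\sqrt{\kappa_N}+\sqrt{\log N}\big). \tag{3.2}$$

*Conversely, there are $a_0,\dots,a_{N-1}\in\mathbb B$ such that*

$$\|(Wv)_N\|\ge\tfrac12\sqrt{\kappa_N}\quad\text{whenever }v_j\in\{-a_j,a_j\}\text{ for all }j. \tag{3.3}$$

**Proof.** Write $S:=S(h)$ and $\kappa:=\kappa_N$. To estimate $\beta(M)$, arrange the vectors $a_{ji}$ in $N$ consecutive batches of length $M$. Attach the operator $T=S$ to the first vector of each batch and $T=I$ to the others. The recursion in Lemma 3.2, read at the ends of the batches, is then the grid function in the definition of $\beta(M)$.

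We construct covariances satisfying (3.1) and $0\preceq Q\preceq I$, starting from $Q=0$. Suppose that $Q$ is the current covariance and that $T,a$ come next. Put $C:=TQT^*\preceq I$, and choose a unit vector $u$ with $a=\|a\|u$. Define the next covariance by the symmetric rank-one update

$$Q':=C+z\otimes z,\qquad z:=\frac{(I-C)u}{\langle(I-C)u,u\rangle^{1/2}} . \tag{3.4}$$

If the denominator vanishes, then $Cu=u$, and we take $z:=0$. The Cauchy–Schwarz inequality for the nonnegative operator $I-C$ gives $z\otimes z\preceq I-C$. Thus $C\preceq Q'\preceq I$. Moreover, $Q'u=u$, and hence $a\otimes a\preceq u\otimes u\preceq Q'$. This verifies (3.1).

Let $Q^{(n)}$ be the covariance after $n$ batches. Each update has rank at most one. Therefore $\operatorname{rank}Q^{(n)}\le nM$, and
$$\operatorname{rank}\big(Q^{(n)}-S^jQ^{(n-j)}S^{*j}\big)\le jM,\qquad 0\le j<n .$$
Since $Q^{(n-j)}\preceq I$, it follows that
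$$s_{j(M+1)+1}(Q^{(n)})\le s_{j+1}\big(S^jQ^{(n-j)}S^{*j}\big)\le\sigma_j^2 .$$
Summing the eigenvalues in groups of $M+1$ and using (2.3), we obtain the key estimate

$$\operatorname{tr}Q^{(n)}\le(M+1)\sum_{j<N}\sigma_j^2\le\tfrac83M\kappa . \tag{3.5}$$

Let $e^{(n)}$ be the random vector given by Lemma 3.2 after $n$ batches. By (3.5),
$$\big(\mathbb E\|e^{(n)}\|^2\big)^{1/2}\le3\big(\operatorname{tr}Q^{(n)}\big)^{1/2}\le5\sqrt{M\kappa}.$$
Consequently $\beta(M)\le10\sqrt{M\kappa}$ for the norm $|\cdot|_B$.

If $G$ is a centered Gaussian vector with covariance at most $I$, Gaussian concentration gives $\mathbb E\exp\big(\lambda(\|G\|-\mathbb E\|G\|)\big)\le e^{\lambda^2/2}$ for $\lambda>0$. For any $N$ such vectors, independent or not, this implies
$$\mathbb E\max_n\|G_n\|\le\max_n\mathbb E\|G_n\|+\sqrt{2\log N}.$$
Hence $\beta(M)\le5\sqrt{M\kappa}+3\sqrt{2\log N}$ for the norm $|\cdot|_\infty$. Since $\sum_{r\ge0}2^{-r/2}<3.5$, Lemma 3.3 yields (3.2).

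For the converse, choose unit vectors $u_0,\dots,u_{\kappa-1}$ successively. The conditions $S^ju\perp S^iu_i$ for $i<j$ define a closed subspace of codimension at most $j$. By (2.3), it contains a unit vector $u_j$ with $\|S^ju_j\|>\frac12$. Put $a_{N-1-j}:=u_j$ for $j<\kappa$, and let the remaining $a_j$ be zero. For any signs, $(Wv)_N$ is a sum of $\kappa$ orthogonal vectors of norm greater than $\frac12$. This proves (3.3). △

Only the powers of $S(h)$ were used. Theorem 3.4, and Theorem 4.1 below, therefore hold with any contraction in place of $S(h)$, such as the resolvent $(I+hA)^{-1}$, if the index is defined from the powers of that contraction.

## 4 The Exact Cost of Nonconvexity

The next theorem requires no regularity of $F$ in time and no smoothing property of the semigroup. Its constants do not depend on $A$ or on the dimension.

**Theorem 4.1 (exact convexification gap).** *Let $X$ be a Hilbert space. Under* (H1),

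$$\operatorname{gap}_N(F)\le35\,m(1+2\ell e^\ell)\,\rho_N,\qquad \operatorname{gap}_N^\infty(F)\le18\,m(1+2\ell e^\ell)\big(\rho_N+h\sqrt{\log N}\big).$$

*Conversely, for each $N$ there is a continuous function $a\colon[0,1]\to\mathbb B$ such that $F(x,t):=\{-a(t),a(t)\}$ satisfies $\operatorname{gap}_N(F)\ge\rho_N/2$. This lower bound already holds for the discrete reachable sets.*

**Proof.** Since $\mathcal E_N(F)\subset\mathcal E_N(\operatorname{clco}F)$, it suffices to approximate a trajectory $y\in\mathcal E_N(\operatorname{clco}F)$. Let $w_j\in\operatorname{clco}F(y_j,t_j)$ be its velocities.

Take any $v_j\in F(y_j,t_j)$, and put $e:=W(v-w)$ and $\tilde y:=y+he$. Then
$$\tilde y_{j+1}=S(h)\tilde y_j+hv_j,\qquad \operatorname{dist}(v_j;F(\tilde y_j,t_j))\le\ell h\|e_j\| .$$
Let $|\cdot|$ be either of our two norms. Proposition 2.2(i) gives $x\in\mathcal E_N(F)$ with $|x-\tilde y|_\infty\le e^\ell(\ell h|e|+\varepsilon)$. Letting $\varepsilon\downarrow0$, we get

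$$\operatorname{dist}\big(y;\mathcal E_N(F)\big)\le(1+2\ell e^\ell)\,h\inf_{v_j\in F(y_j,t_j)}|W(v-w)| . \tag{4.1}$$

Note for later use that (4.1) holds in every Banach space. Both upper bounds follow from (4.1) and (3.2), scaled by $m$.

For the converse, let $a(\cdot)$ be piecewise linear with $a(t_j)=a_j$ from (3.3) and $a(1)=0$. The convexified scheme reaches $S(1)x_0$ with zero velocities, whereas every trajectory of (2.2) satisfies $\|x_N-S(1)x_0\|\ge\rho_N/2$. △

**Corollary 4.2 (three regimes).** *Let $X$ be a Hilbert space. Then $h\le\rho_N\le\sqrt h$, and the following hold.*

**(i)** *If $S(t)$ is noncompact for some $t>0$, then $\rho_N\ge c\sqrt h$ for some $c>0$ and all $N$.*

**(ii)** *If $S(t)$ is compact for all $t>0$, then $\rho_N=o(\sqrt h)$.*

**(iii)** *One has $\rho_N=O(h)$ if and only if $\dim X<\infty$. In that case $\rho_N\le h\sqrt{\dim X}$.*

**Proof.** The first assertion says that $1\le\kappa_N\le N$.

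In (i) we may assume $t\le\frac12$, because compactness of $S(s)$ implies compactness at all later times. Put $\delta:=\inf_ks_k(S(t))>0$. For $jh\le t$ we have $\sigma_j\ge s_{j+1}(S(t))\ge\delta$. Thus (2.3) gives $\frac43\kappa_N\ge\delta^2tN$.

In (ii), fix $\varepsilon>0$ and put $k:=\lceil\varepsilon N\rceil$. Then $\sigma_k\le s_{k+1}(S(\varepsilon))\to0$, so $\kappa_N\le k$ for large $N$.

In (iii), clearly $\kappa_N\le\dim X$. If $X$ is infinite-dimensional and $k$ is fixed, then $S(kh)\to I$ uniformly on the unit sphere of any fixed $(k+1)$-dimensional subspace. Hence $\sigma_k\to1$, and so $\kappa_N\to\infty$. △

In particular, the order $1/2$ is exact for conservative wave and Schrödinger equations.

## 5 The Exact Order for Parabolic Inclusions

We now compare the scheme with the continuous-time inclusion under the following parabolicity hypothesis.

**(H3)** $X$ is a Hilbert space, and $A$ is associated with a densely defined closed bilinear form $\mathfrak a$ such that $\mathfrak a(u,u)\ge0$ and
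$$|\mathfrak a(u,v)|\le\Gamma\,\mathfrak a(u,u)^{1/2}\,\mathfrak a(v,v)^{1/2}.$$

Every nonnegative self-adjoint operator satisfies (H3) with $\Gamma=1$. Under (H3) the semigroup is analytic, and $\|AS(t)\|\le C_A/t$ with $C_A$ depending only on $\Gamma$. The adjoint $A^*$ is associated with the transposed form. See [9, Chapters VI and IX].

**Theorem 5.1 (exact order of Euler's scheme).** *Assume* (H3).

**(i)** *Under* (H1) *and* (H2), *for every $N$,*
$$\operatorname{err}_N(F)\le C\rho_N,\qquad \operatorname{err}_N^\infty(F)\le C\big(\rho_N+h\sqrt{\log N}\big),$$
*where $C$ depends only on $m$, $\ell$, $\|x_0\|$, and $\Gamma$.*

**(ii)** *Let $x_0=0$. For every $N$ there are a finite set $K\subset\mathbb B$ and a relaxed solution $\bar x$ for $F\equiv K$, with constant forcing, such that every Euler trajectory satisfies*

$$h\sum_{j=1}^N\|x_j-\bar x(t_j)\|\ge c\rho_N, \tag{5.1}$$

*where $c>0$ depends only on $\Gamma$. In particular, $\operatorname{err}_N(K)\ge c\rho_N$.*

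The proof uses three lemmas. For an analytic contraction semigroup on a Banach space, let $\Lambda_N$ be the larger of the numbers

$$\sup_{\|u\|\le1}\int_h^1\|AS(s)u\|\,ds,\qquad \sup_{\|u^*\|\le1}\int_h^1\|(AS(s))^*u^*\|\,ds .$$

**Lemma 5.2 (consistency of the convexified scheme).** *Let $S$ be an analytic contraction semigroup on the Banach space $X$. Under* (H1) *and* (H2), *the Hausdorff distance in $|\cdot|_\infty$ between $\mathcal S_N(F)$ and $\mathcal E_N(\operatorname{clco}F)$ is at most $Ch(1+\Lambda_N)$, where $C$ depends only on $m$, $\ell$, and $\|x_0\|$.*

**Proof.** Let $x$ be the arc with a forcing $f$ such that $\|f\|\le m$. Let $w_j$ be the mean of $f$ over $[t_j,t_{j+1}]$, and define $y_0:=x_0$ and $y_{j+1}:=S(h)y_j+hw_j$. Denote by $\underline s$ the last mesh point not exceeding $s$. Then
$$x(t_n)-y_n=\int_0^{t_n}\big[S(s)-S(\underline s)\big]f(t_n-s)\,ds .$$
On the first cell the bracket has norm at most $2$. On the other cells it equals $-\int_{\underline s}^sAS(r)\,dr$. Testing against unit functionals gives

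$$\|x(t_n)-y_n\|\le mh(2+\Lambda_N). \tag{5.2}$$

The same representation gives $\int_0^1\|S(t)x_0-S(\underline t)x_0\|\,dt\le\|x_0\|h(2+\Lambda_N)$.

Put $z(t):=x(t)-S(t)x_0$. For $0\le\delta\le h$ and $t+\delta\le1$,
$$z(t+\delta)-z(t)=\int_0^\delta S(s)f(t+\delta-s)\,ds+\int_0^t\big[S(s+\delta)-S(s)\big]f(t-s)\,ds .$$
Split the last integral at $s=h$, test against unit functionals, and apply Fubini's theorem. This bounds the norm of the difference by $mh(3+\Lambda_N)$. Together with (5.2), these estimates give

$$\Delta:=h+\sum_{j<N}\int_{t_j}^{t_{j+1}}\|x(t)-y_j\|\,dt\le Ch(1+\Lambda_N). \tag{5.3}$$

Suppose that $x$ is a relaxed solution. Since the distance to a convex set is a convex function, (H1) and (H2) give
$$h\sum_j\operatorname{dist}(w_j;\operatorname{clco}F(y_j,t_j))\le\ell\Delta .$$
By Proposition 2.2(i), (5.2), and (5.3), the restriction of $x$ to the mesh lies within $Ch(1+\Lambda_N)$ of $\mathcal E_N(\operatorname{clco}F)$.

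Conversely, let $y\in\mathcal E_N(\operatorname{clco}F)$ have velocities $w_j$, and take $f:=w_j$ on $[t_j,t_{j+1})$. Then
$$\int_0^1\operatorname{dist}(f(t);\operatorname{clco}F(x(t),t))\,dt\le\ell\Delta .$$
Proposition 2.2(ii), applied to $\operatorname{clco}F$, gives a relaxed solution within $Ch(1+\Lambda_N)$ of $y$ on the mesh. This relaxed solution is a uniform limit of solutions. △

The immediate bound $\Lambda_N\le C_A\log N$ is too weak when $\kappa_N$ grows slowly. Under (H3), however, $\Lambda_N$ is controlled by the same index.

**Lemma 5.3 (length of orbits).** *Under* (H3), *one has $\Lambda_N\le C\sqrt{\kappa_N}$, where $C$ depends only on $\Gamma$.*

**Proof.** The function $[u]:=\mathfrak a(u,u)^{1/2}$ is a seminorm on the form domain. From $\frac d{ds}\|S(s)u\|^2=-2[S(s)u]^2$ and the same identity for the adjoint, we get

$$\int_0^\infty[S(s)u]^2ds\le\tfrac12\|u\|^2,\qquad \int_0^\infty[S(s)^*u]^2ds\le\tfrac12\|u\|^2. \tag{5.4}$$

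The function $\mu(s):=\sup_{\|u\|\le1}[S(s)u]$ is nonincreasing, and $\mu(s)^2\le C_A/s$. Put $k:=\kappa_N$ and $J:=\|\mu\|_{L^2(h,1)}<\infty$. We claim that $J\le C\sqrt k$.

If $k=N$, then $J^2\le C_A\log N$, which suffices. Otherwise $\sigma_k\le\frac12$, so there is an orthogonal projection $P$ of rank at most $k$ with $\|(I-P)S(kh)\|\le\frac23$. Let $(u_i)$ be an orthonormal basis of its range, and put $\nu(s):=\big(\sum_i[S(s)u_i]^2\big)^{1/2}$. The decomposition
$$S(s+kh)=S(s)PS(kh)+S(s)(I-P)S(kh)$$
gives $\mu(s+kh)\le\nu(s)+\frac23\mu(s)$. By (5.4), $\|\nu\|_{L^2(0,\infty)}\le\sqrt{k/2}$. Therefore
$$J\le\|\mu\|_{L^2(h,h+kh)}+\|\mu(\cdot+kh)\|_{L^2(h,1)}\le\sqrt{C_A\log(k+1)}+\sqrt{k/2}+\tfrac23J .$$
This proves the claim. Since $\int_{h/2}^h\mu^2\le C_A\log2$, we also have $\|\mu\|_{L^2(h/2,1)}\le C\sqrt k$.

For unit vectors $u,v$,
$$|\langle AS(s)u,v\rangle|=\big|\mathfrak a\big(S(s/2)u,S(s/2)^*v\big)\big|\le\Gamma\mu(s/2)\,[S(s/2)^*v].$$
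Take the supremum over $u$ and integrate. The Cauchy–Schwarz inequality and (5.4) yield
$$\int_h^1\|(AS(s))^*v\|\,ds\le C\sqrt k .$$
The operator $A^*$ has the same constant $\Gamma$ and the same index, so the other integral in the definition of $\Lambda_N$ satisfies the same bound. △

**Lemma 5.4 (lower bound from slow directions).** *Let $X$ be a Banach space, $2\le k\le N$, and $1\le q\le2$. Let $K=\{g_1,\dots,g_k\}\subset\mathbb B$. Suppose that a linear map $\Pi\colon X\to\ell_q^k$ sends the $g_i$ to the standard unit vectors and satisfies*

$$\|\Pi\|\le b,\qquad \|\Pi(I-S(t))\|\le btN/k\quad\text{for }t\ge0. \tag{5.5}$$

*Put $w:=k^{-1}\sum_ig_i$ and $\bar x(t):=\int_0^tS(s)w\,ds$. Then every Euler trajectory for $F\equiv K$ and $x_0=0$ satisfies*
$$h\sum_{j=1}^N\|x_j-\bar x(t_j)\|\ge h\Big(\frac{k^{1/q}}{30b}-1\Big).$$

**Proof.** Let $v_j\in K$ be the velocities. Put $e_j:=(x_j-\bar x(t_j))/h$ and $w_h:=h^{-1}\int_0^hS(s)w\,ds$. Then $e_{j+1}=S(h)e_j+v_j-w_h$, and $\|\Pi(w_h-w)\|\le b/k$.

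Let $r:=\lfloor k/2\rfloor\ge k/3$. For $0\le n\le N-r$,
$$\sum_{j=n}^{n+r-1}(v_j-w)=e_{n+r}-e_n+\sum_{j=n}^{n+r-1}(I-S(h))e_j+r(w_h-w).$$
Apply $\Pi$. At least $k/2$ of the vectors $g_i$ are not used during these $r$ steps, and the corresponding coordinates on the left equal $-r/k$. Hence
$$\frac{k^{1/q}}6\le b\Big(\|e_{n+r}\|+\|e_n\|+\frac1k\sum_{j=n}^{n+r-1}\|e_j\|+1\Big).$$
There are at least $N/2$ admissible values of $n$. Averaging over them gives $k^{1/q}/6\le b\big(5h\sum_j\|e_j\|+1\big)$, which implies the assertion. △

**Proof of Theorem 5.1.** Part (i) follows from Theorem 4.1, Lemmas 5.2 and 5.3, and the triangle inequality.

For (ii), put $k:=\kappa_N$ and $b:=\max\{1,4C_A\}$. Suppose first that $\sqrt k\ge60b$. By (2.3), there is a $k$-dimensional subspace on which $\|S((k-1)h)^*u\|\ge\frac12\|u\|$. Let $E$ be its image under $S((k-1)h)^*$. Then $\dim E=k$, and
$$\|A^*g\|\le\frac{2C_A}{(k-1)h}\|g\|\le\frac{bN}k\|g\|,\qquad g\in E .$$
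Take an orthonormal basis $g_1,\dots,g_k$ of $E$, and put $\Pi x:=(\langle x,g_i\rangle)_i$. Since $\|(I-S(t)^*)g\|\le t\|A^*g\|$, condition (5.5) holds with $q=2$. Lemma 5.4 gives (5.1) with $c=1/(60b)$.

If $\sqrt k<60b$, take $K:=\{-g,g\}$ with $\|g\|=1$, and $\bar x:=0$. Every Euler trajectory satisfies $\|x_{j+1}\|+\|x_j\|\ge h$. Hence $h\sum_j\|x_j\|\ge h/2\ge\rho_N/(120b)$.

Finally, $\bar x$ is a uniform limit of solutions, so (5.1) implies $\operatorname{err}_N(K)\ge c\rho_N$. △

For polynomially growing eigenvalues, the order is exact in the maximum norm and for reachable sets as well. A single inclusion attains it for all large $N$.

**Corollary 5.5 (polynomial spectra).** *Let $X$ be an infinite-dimensional Hilbert space. Let $A\ge0$ be self-adjoint, with an orthonormal basis of eigenvectors $u_k$ and nondecreasing eigenvalues satisfying $\lambda_k\asymp k^\alpha$ as $k\to\infty$, where $\alpha>0$. Under* (H1) *and* (H2),
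$$\operatorname{err}_N^\infty(F)\le Ch^{\omega},\qquad \omega:=\frac{2\alpha+1}{2\alpha+2}.$$
*For the inclusion*

$$\dot x+Ax\in\{u_1,u_2,\dots\},\qquad x(0)=0, \tag{5.6}$$

*the Hausdorff distance between the discrete and continuous reachable sets at time $1$ is at least $ch^\omega$ for some $c>0$ and all large $N$.*

**Proof.** Here $\kappa_N\asymp N^{1/(1+\alpha)}$, so $\rho_N\asymp h^\omega$. The upper bound follows from Theorem 5.1.

For the lower bound, put $k:=2\lceil RN^{1/(1+\alpha)}\rceil$, with a constant $R$ to be chosen, and let $N$ be large. Let $\bar x$ be the relaxed solution with forcing $k^{-1}\sum_{k<i\le2k}u_i$. For $k<i\le2k$,
$$\langle\bar x(1),u_i\rangle=\frac{1-e^{-\lambda_i}}{k\lambda_i}\ge\frac1{2k\lambda_{2k}} .$$
Given an Euler trajectory, let $I$ consist of those $i\in(k,2k]$ for which $u_i$ is not used during the last $k/2$ steps. Then $|I|\ge k/2$, so $\sum_{i\in I}\langle\bar x(1),u_i\rangle\ge1/(4\lambda_{2k})$. On the other hand,
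$$\sum_{i\in I}\langle x_N,u_i\rangle\le h\sum_{j\ge k/2}e^{-jh\lambda_k}\le\lambda_k^{-1}e^{-kh\lambda_k/4}.$$
The ratio $\lambda_{2k}/\lambda_k$ is bounded, and $kh\lambda_k\ge c'R^{1+\alpha}$ with $c'>0$ independent of $R$. We can thus fix $R$ so that the last bound is at most $1/(8\lambda_{2k})$. By the Cauchy–Schwarz inequality,
$$\|x_N-\bar x(1)\|\ge\frac1{8\lambda_{2k}\sqrt k}\ge ch^\omega .$$
Since $\bar x$ is a uniform limit of solutions, the assertion follows. △

For the Dirichlet Laplacian on a bounded open subset of $\mathbb R^d$, one has $\alpha=2/d$, and hence $\omega=(d+4)/(2d+4)$.

**Remark 5.6 (adaptive meshes do not help).** The lower bound of Lemma 5.4 persists if the mesh is arbitrary and the equation is integrated exactly. Assume the hypotheses of that lemma with $k\ge4$. Let $x$ be the arc starting at $0$ whose forcing $f$ is $K$-valued and piecewise constant with at most $N$ pieces. Then
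$$\int_0^1\|x(t)-\bar x(t)\|\,dt\ge\frac{hk^{1/q}}{200\,b}.$$

To see this, put $e:=x-\bar x$ and $\tau:=kh/16$. Condition (5.5) gives $\|\Pi Au\|\le(bN/k)\|u\|$ on the domain of $A$. The integrated equation for $e$ therefore yields
$$\Big\|\Pi\int_t^{t+\tau}(f-w)\,ds\Big\|\le b\Big(\|e(t)\|+\|e(t+\tau)\|+\frac Nk\int_t^{t+\tau}\|e\|\,ds\Big).$$
The number of switchings in $[t,t+\tau]$ has integral in $t$ at most $N\tau=k/16$. Hence it is at most $k/4$ for a set of $t\in[0,1-\tau]$ of measure at least $\frac12$. For these $t$, at least $k/2$ of the $g_i$ are unused on $[t,t+\tau]$, and the left side is at least $(k/2)^{1/q}\tau/k\ge hk^{1/q}/32$. The integral of the right side is at most $3b\int_0^1\|e\|\,dt$, which proves the bound.

## 6 Heat Inclusions in Lebesgue Spaces

Let $D\subset\mathbb R^d$ be nonempty, bounded, and open. Let $S(t)$ be the Dirichlet heat semigroup on $X=L^p(D)$, where $1\le p<\infty$, and put $q:=\min\{p,2\}$. We use the following standard properties; see [17]. These semigroups are consistent for different $p$, contractive, and analytic, with $\|AS(t)\|\le C_A/t$. Their kernel is nonnegative and is dominated by the heat kernel of $\mathbb R^d$. In particular,

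$$\|S(t)\|_{L^2\to L^\infty}\le Ct^{-d/4},\qquad \|S(t)\|_{L^p\to L^2}\le Ct^{-\frac d2\left(\frac1q-\frac12\right)} . \tag{6.1}$$

Constants in this section may depend on $D$ and $p$.

**Theorem 6.1 (exact order in $L^p$).** *Put*
$$\omega:=1-\frac d{(d+2)\min\{p,2\}} .$$
*Under* (H1) *and* (H2), *one has $\operatorname{err}_N(F)\le Ch^\omega$, where $C$ depends only on $D$, $p$, $m$, $\ell$, and $\|x_0\|$. Conversely, for $x_0=0$ and every large $N$, there is a finite set $K\subset\mathbb B$ with $\operatorname{err}_N(K)\ge ch^\omega$, where $c>0$ does not depend on $N$.*

**Proof.** For the upper bound, put $k:=\lceil N^{d/(d+2)}\rceil$ and $\tau:=kh$. Then $\tau^{-d/2}\le k$ and $hk^{1/q}\asymp h^\omega$. Since $\Lambda_N\le C_A\log N$, Lemma 5.2 and (4.1) reduce our task to proving that

$$\inf_{v_j\in K_j}|W(v-w)|_B\le Ck^{1/q}\quad\text{whenever }K_j\subset\mathbb B\text{ and }w_j\in\operatorname{clco}K_j . \tag{6.2}$$

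Split the identity into a rapidly decaying part and a smoothing part:
$$U:=(I-S(2\tau))^2,\qquad L:=I-U=S(2\tau)\big(2I-S(2\tau)\big).$$
We have $\|U\|\le4$, and analyticity gives $\|S(jh)U\|\le(4C_Ak/j)^2$ for $j\ge1$. Thus

$$\sum_{j<N}\|S(jh)U\|^q\le Ck. \tag{6.3}$$

For $a\in\mathbb B$, (6.1) shows that $La=S(\tau)u$ with $\|u\|_2\le C_1k^{1/q-1/2}$. Hence, as operators on $L^2(D)$,

$$La\otimes La\preceq Q^\circ:=C_1^2k^{2/q-1}S(2\tau),\qquad S(h)Q^\circ S(h)\preceq Q^\circ . \tag{6.4}$$

For an orthonormal basis $(u_i)$ of $L^2(D)$, the first bound in (6.1) gives $\sum_i|S(\tau)u_i|^2\le Ck$ a.e. on $D$. Therefore $Q^\circ$ is of trace class, and a vector $G^\circ$ with law $\mathcal N(0,Q^\circ)$ has pointwise variance at most $Ck^{2/q}$. Integrating the Gaussian moment of order $\max\{p,2\}$ over $D$, we get

$$\big(\mathbb E\|G^\circ\|_p^2\big)^{1/2}\le Ck^{1/q}. \tag{6.5}$$

Suppose that $p>1$. In estimating $\beta(M)$ for the norm $|\cdot|_B$, we may assume by density that all $a_{ji}$ belong to $L^2(D)$. Arrange them in batches, with operators $T\in\{S(h),I\}$, as in the proof of Theorem 3.4. Starting from $R=0$, define
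$$R':=TRT^*+Ua\otimes Ua .$$
The covariances $Q:=2Q^\circ+2R$ satisfy (3.1), by (6.4) and the inequality $a\otimes a\preceq2La\otimes La+2Ua\otimes Ua$.

At the end of a batch, $\mathcal N(0,Q)$ is the law of $\sqrt2\big(G^\circ+\sum_\iota\zeta_\iota b_\iota\big)$. Here the $\zeta_\iota$ are standard normal variables, independent of each other and of $G^\circ$. Each $b_\iota$ has the form $S(jh)Ua$ with $a\in\mathbb B$, and each $j$ occurs at most $M$ times. Since $L^p$ has Gaussian type $q$, (6.3) gives
$$\Big(\mathbb E\Big\|\sum_\iota\zeta_\iota b_\iota\Big\|_p^2\Big)^{1/2}\le C\Big(\sum_\iota\|b_\iota\|_p^q\Big)^{1/q}\le C(Mk)^{1/q}.$$
By (6.5) and Lemma 3.2, applied in $L^2(D)$, we obtain $\beta(M)\le C(Mk)^{1/q}$. As $q>1$, Lemma 3.3 proves (6.2).

If $p=1$, use the seminorm $y\mapsto|(Ly_j)_j|_B$ instead. The operator $L$ commutes with $S(h)$, so Lemma 3.2 applies to the vectors $La_{ji}$ with the constant covariance $Q^\circ$. By (6.5), $\beta(M)\le Ck$ for all $M$. Lemma 3.3 gives $v_j\in K_j$ with $|LW(v-w)|_B\le Ck$. For any choice of the $v_j$, (6.3) gives $|UW(v-w)|_B\le Ck$. Adding these bounds proves (6.2) for $p=1$.

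For the lower bound, let $k$ now be the largest power of $2^d$ not exceeding $N^{d/(d+2)}$. Divide a fixed cube in $D$ into $k$ equal subcubes. In each of them place a rescaled copy $\psi_i$ of one nonzero smooth bump function with values in $[0,1]$, supported in the interior of the subcube. Then $\|\psi_i\|_r\asymp k^{-1/r}$ for $1\le r\le\infty$, and $\|\Delta\psi_i\|_\infty\le Ck^{2/d}$, where $\Delta$ is the Laplacian.

Let $(H_{il})$ be a $k\times k$ matrix with entries $\pm1$ and orthogonal rows, which exists because $k$ is a power of $2$. Put
$$g_i:=\frac{\psi_i}{\|\psi_i\|_p}\quad\text{if }p\le2,\qquad\quad g_i:=|D|^{-1/p}\sum_lH_{il}\psi_l\quad\text{if }p>2 .$$
The $g_i$ lie in $\mathbb B$ and are orthogonal in $L^2(D)$. Define
$$\Pi x:=\Big(\frac{\langle x,g_i\rangle}{\|g_i\|_2^2}\Big)_i,\qquad \Pi'x:=\Big(\frac{\langle x,\Delta g_i\rangle}{\|g_i\|_2^2}\Big)_i .$$
As maps from $L^p$ to $\ell_q^k$, these satisfy $\|\Pi\|\le C$ and $\|\Pi'\|\le Ck^{2/d}$. For $p\le2$, this follows from Hölder's inequality on each subcube. For $p>2$, it follows from Bessel's inequality, because $\|g_i\|_2\asymp1$ and the $\Delta g_i$ are also orthogonal.

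Finally, $\Pi(I-S(t))x=-\int_0^t\Pi'S(s)x\,ds$ and $k^{2/d}\le N/k$. Thus (5.5) holds with $b$ independent of $N$. Lemma 5.4 and Proposition 2.2(ii) give $\operatorname{err}_N(K)\ge ch^\omega$ for large $N$. △

**Remark 6.2 (the role of diffusion).** Let $X=L^1(D)$ and $A=0$. Take $k=N$ normalized indicators of disjoint sets, and let $\Pi x$ list the integrals of $x$ over these sets. Lemma 5.4, with $b=q=1$, gives $\operatorname{err}_N(K)\ge\frac1{30}-h$. Thus convergence in $L^1$ that is uniform over the velocity sets is due entirely to the diffusion.

## 7 Value Convergence for the Bolza Problem

We return to hypotheses (H1)–(H3). Let $\varphi\colon X\to\mathbb R$ be Lipschitzian, let $\vartheta\colon X\times X\times[0,1]\to\mathbb R$ be bounded and Lipschitzian, and let $\Omega\subset X$ be nonempty and closed. Problem $(P)$ is to minimize
$$\varphi(x(1))+\int_0^1\vartheta(x(t),f(t),t)\,dt$$
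over solutions $x$ of (2.1), with forcing $f$, subject to $x(1)\in\Omega$.

Let $V(\eta)$ be the infimum under the weaker constraint $\operatorname{dist}(x(1);\Omega)\le\eta$, with $\inf\emptyset=\infty$. Thus $V(0)=\inf(P)$. Let $V_N(\eta)$ be the infimum of
$$\varphi(x_N)+h\sum_{j<N}\vartheta(x_j,v_j,t_j)$$
over Euler trajectories, with velocities $v_j$, subject to $\operatorname{dist}(x_N;\Omega)\le\eta$.

Adjoin the running cost as a state variable $z$ with $z(0)=0$. This gives an inclusion in $X\oplus\mathbb R$ with the operator $A\oplus0$ and the velocity sets
$$\widehat F(x,z,t):=\{(v,\vartheta(x,v,t)):v\in F(x,t)\}.$$
The relaxed problem $(R)$ is to minimize $\varphi(x(1))+z(1)$ over the relaxed solutions of this inclusion with $x(1)\in\Omega$.

**Theorem 7.1 (value convergence with prescribed perturbations).** *Under these assumptions there is $C>0$, depending only on $\Gamma$, $\|x_0\|$, and the bounds and Lipschitz constants of the data, with the following properties.*

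**(i)** *For all $N$ and all $\eta\ge C\rho_N$,*
$$V(\eta+C\rho_N)-C\rho_N\le V_N(\eta)\le V(\eta-C\rho_N)+C\rho_N .$$
*Hence $V_N(\eta_N)\to V(0+)$ whenever $2C\rho_N\le\eta_N\to0$.*

**(ii)** *If $S(t)$ is compact for all $t>0$, then $V(0+)=\inf(R)$. In this case, for any perturbations $\eta_N$ as in* (i), *the discrete values converge to $\inf(P)$ if and only if $\inf(P)=\inf(R)$.*

**(iii)** *If $\Omega=X$, then $|V_N(0)-\inf(P)|\le C\rho_N$. For every $N$ there is such a problem, with bounds and Lipschitz constants at most $2$, for which the difference is at least $c\rho_N$, where $c>0$ depends only on $\Gamma$.*

**Proof.** The mapping $\widehat F$ has closed values and satisfies (H1) and (H2) with new constants, and $A\oplus0$ satisfies (H3). Since
$$s_{j+2}\big(S((j+1)h)\oplus1\big)\le s_{j+1}\big(S((j+1)h)\big)\le\sigma_j ,$$
the index of the extended semigroup is at most $\kappa_N+1$. By Theorem 5.1, the discrete and continuous reachable sets of the extended inclusion lie within a fixed multiple of $\rho_N$ of each other.

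The functions $(x,z)\mapsto\varphi(x)+z$ and $\operatorname{dist}(\cdot;\Omega)$ are Lipschitzian, and $V$ is nonincreasing. This gives the inequalities in (i) and the upper bound in (iii). The limit in (i) follows because $\eta_N\pm C\rho_N$ are positive and tend to zero.

In (ii), the relaxation theorem gives $V(0+)\le\inf(R)$. For the reverse inequality, suppose that $V(0+)<\infty$. Take solutions of the extended inclusion whose costs tend to $V(0+)$ and whose distances from $x(1)$ to $\Omega$ tend to zero. Along a subsequence, their forcings converge weakly in $L^2$.

For each $t>0$, the map $f\mapsto\int_0^tS(t-s)f(s)\,ds$ is compact on $L^2([0,1];X)$. Indeed, its part over $[0,t-\delta]$ factors through $S(\delta)$, and the remainder has norm at most $\sqrt\delta$. The solutions therefore converge pointwise and boundedly to the arc $(x,z)$ with the limiting forcing.

By (H1), the $L^2$ norms of the distances from the forcings to $\operatorname{clco}\widehat F(x(t),z(t),t)$ tend to zero. This distance functional is convex and continuous on $L^2$, so it is weakly lower semicontinuous. Hence $(x,z)$ is a relaxed solution. It is feasible for $(R)$ and has the cost $V(0+)$, which proves (ii).

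For the lower bound in (iii), take $x_0=0$, and let $K$ and $\bar x$ be as in Theorem 5.1(ii). The arc $\bar x$ is $1$-Lipschitzian, and all trajectories for $F\equiv K$ stay in $\mathbb B$. Put
$$\varphi(x):=\|x-\bar x(1)\|,\qquad \vartheta(x,v,t):=\min\{2,\|x-\bar x(t)\|\}.$$
Then $\inf(P)=0$ by the relaxation theorem, while $V_N(0)\ge c\rho_N$ by (5.1). △

For heat inclusions in $L^2(D)$, Theorem 7.1 thus allows the endpoint constraint to be perturbed by a fixed multiple of $h^{(d+4)/(2d+4)}$, chosen from the bounds on the data before any trajectory is known.
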